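# How Fair Can a Risk Assessment Make Its Users? Exact Limits on Counterfactual Equalized Odds for Bayesian Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk assessment instruments (RAIs) affect people through the decision makers who use them. Mishler, Kennedy and Chouldechova motivate counterfactual equalized odds (cEO) with a guarantee about those users. If a score satisfies cEO, so do the decisions of any user who ignores group membership and whose other evidence is independent of the score and the group given the potential outcome. We determine how far this guarantee extends to Bayesian users with such evidence, arbitrary costs, and prior odds that differ between two groups by a factor λ.

For known λ > 1 and any input predictor, we give a closed-form necessary and sufficient condition for some post-processed score to keep every such user within given error rate tolerances. Three risk categories per group always suffice. The same condition gives the exact trade-off between sufficiency and equalized odds, measured in total variation.

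For a binary input whose four error rates equal η → 0, the smallest guaranteed disparity is asymptotically (λ−1)η, whereas the best exactly cEO score achieves only log λ / log(1/η). If the users' factors range over [1, λ], no score improves on cEO asymptotically by more than a factor of two. Finally, suppose a nondegenerate binary input is post-processed from data. For almost every true base rate odds ratio, approaching the optimal disparity ε* takes Θ(1/ε*) categories.

## 1 Introduction

A judge or case worker who receives a risk score combines it with whatever else they know. A fairness constraint on the score is therefore useful to the extent that it constrains the resulting decisions.

Mishler et al. [11, §3.4] choose their criterion on these grounds. Let $A$ be the group and $Y^0$ the outcome without intervention. Suppose the decision is $D=f(T,U)$, where $T$ is the score and $U\perp (T,A)\mid Y^0$. Then $T\perp A\mid Y^0$ implies $D\perp A\mid Y^0$, whatever $f$ and $U$ are. They go on to learn a binary score that approximately satisfies this criterion, at doubly robust rates.

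The guarantee requires that $f$ not use $A$. A decision maker who sees the group and applies Bayes' rule violates this requirement whenever base rates differ, a conflict identified by Morgan and Pass [12]. We ask what the best guarantee is for these users, over all possible scores.

Our contributions are as follows. We define worst-case decision disparity (§2), review earlier work (§3), and give an example (§4). We then prove three results for two groups (§5).

- When the ratio of prior odds is known, Theorem 1 describes every attainable guarantee, for every input.
- When it is unknown, Theorem 2 shows that small disparity requires an exponentially accurate input. So does exact cEO, even when the ratio is known. The constants are sharp for symmetric binary inputs.
- For binary inputs satisfying nondegeneracy conditions, Theorem 3 determines, up to a constant factor and for almost every odds ratio, how many categories a learned score needs.

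We evaluate the formulas in §6. All proofs are in the appendices.

## 2 Notation and fairness definitions

Let $A,Y^0\in\{0,1\}$, with all four combinations having positive probability. Write $P_{ay}$ for probability given $A=a$, $Y^0=y$. The *input* $S$ takes values in any standard Borel space. It may be an existing RAI or the entire covariate vector, so our lower bounds also cover predictors trained from scratch.

A *score* $T$ is generated from $(A,S)$ by a Markov kernel. Its likelihood ratio in group $a$ is
$$L_a=\frac{dP_{a1}}{dP_{a0}}(T)\in[0,\infty].$$

**Definition 1.** For a *tilt* $\lambda>0$, the *index* of $T$ is $V=\lambda^A L_A$. A *$\lambda$-user* makes the decision $D=f(V,U)\in\{0,1\}$, where $f$ is nondecreasing in $V$ and $U\perp(T,A)\mid Y^0$.

A Bayesian with prior odds $o_a$ has posterior odds $o_AL_A\ell(U)$, where $\ell$ is the likelihood ratio of $U$. Whatever their misclassification costs, they are a $\lambda$-user with $\lambda=o_1/o_0$. Correct beliefs make $\lambda$ the base rate odds ratio. Mistaken priors or group-dependent costs change only $\lambda$. We label the groups so that $\lambda\ge1$.

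**Definition 2.** The *decision disparities* of $T$ are
$$\delta^+_\lambda(T)=\sup_D|P_{10}(D=1)-P_{00}(D=1)|,$$
$$\delta^-_\lambda(T)=\sup_D|P_{11}(D=0)-P_{01}(D=0)|,$$
with suprema over all $\lambda$-users. Put $\delta_\lambda=\max(\delta_\lambda^+,\delta_\lambda^-)$. A pair $(\epsilon^+,\epsilon^-)\in[0,1]^2$ is *attainable* if some score has $\delta^\pm_\lambda\le\epsilon^\pm$.

Attainability means that every user's decisions satisfy approximate cEO, as defined in [11].

**Proposition 1.** *We have $\delta^+_\lambda(T)=\sup_{0<c<\infty}|P_{10}(V>c)-P_{00}(V>c)|$. The same formula with $P_{11},P_{01}$ gives $\delta^-_\lambda(T)$.*

**Definition 3.** The *error region* $R_a$ is the set of $(\alpha,\beta)\in\mathbb R^2$ for which some randomized test of $Y^0$ based on $S$ has, in group $a$, false positive rate at most $\alpha$ and false negative rate at most $\beta$.

The region encodes the group's optimal ROC curve. It is closed, convex and upward closed, and it contains $(0,1)$ and $(1,0)$.

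## 3 Related work

### 3.1 Sufficiency and equalized odds

Chouldechova [4] and Kleinberg et al. [10] show that these criteria conflict when base rates differ. The latter also prove an approximate version. Elzayn and Goldin [6] give an identity that ties weighted violations of the criteria to prediction error.

Closest to Theorem 1 is the work of Benger and Ligett [2]. For finite-valued inputs, they characterize the *binary* classifiers satisfying sufficiency, and give an algorithm that minimizes a scalar deviation from equalized odds among them. Theorem 1 covers arbitrary inputs and outputs, treats the two error rates separately, and is in closed form. Its lower bound does not assume sufficiency.

### 3.2 Rational decision makers

Morgan and Pass [12] show that a score with approximate equalized odds, in a multiplicative sense, must give some rational user an incentive to use the group. The exceptions, for binary outcomes, are nearly equal base rates and perfect prediction. Kannan et al. [9] study a Bayesian downstream user in a Gaussian admissions model. Arnold et al. [1] model bail judges as having private signals and possibly mistaken priors.

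Reich and Vijaykumar [13] characterize when a calibrated score can equalize error rates at a given cutoff. We seek a guarantee that, like the one in [11], holds without knowing the user's costs or evidence.

### 3.3 Tools

We use the ROC geometry of Hardt et al. [7] and Blackwell's theorem for two hypotheses [3]. The theorem says that one pair of distributions can be generated from another by a Markov kernel if and only if its error region is contained in the other's. For bounded likelihood ratios, it is equivalent that its function $c\mapsto E_0(L-c)_+$ be pointwise no larger, where $E_0$ is expectation under the null.

Our optimal score resembles the four-outcome extremal pairs of differential privacy [8]. Proposition 2 uses the standard mean-preserving split onto a grid, as in [5].

## 4 Motivating example

Table 1 of [11] reports a post-processed COMPAS predictor with estimated counterfactual false positive and false negative rates $(0.39,0.36)$ for Black defendants and $(0.42,0.41)$ for white defendants. It nearly satisfies cEO.

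For illustration, take these estimates as exact and assume base rates of $0.52$ and $0.39$. A flagged Black defendant then has posterior risk $0.64$, and a flagged white defendant has $0.47$. Unflagged defendants in both groups are below $1/2$.

A Bayesian judge with equal costs and no other evidence detains every flagged Black defendant and no white defendant. The decisions have error rate differences of $0.39$ and $0.64$. The next section determines how much of such disparity a better score could prevent.

## 5 An optimal score for fair decisions

### 5.1 Estimand

We seek the set of attainable pairs and, in particular, the smallest common tolerance $\epsilon^*=\inf_T\delta_\lambda(T)$.

Unlike in [11], a constant score offers no fallback. For $\lambda>1$ it has disparity one, because a user whose cutoff lies between the two priors treats exactly one group.

### 5.2 Characterization

Fix $\lambda>1$ and $(\epsilon^+,\epsilon^-)$. Read two numbers from the error regions:
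$$\xi^+=\min\{\alpha:(\alpha,1-\epsilon^-)\in R_1\},\qquad \xi^-=\min\{\beta:(1-\epsilon^+,\beta)\in R_0\}.$$
Random guessing shows that $\xi^+\le\epsilon^-$ and $\xi^-\le\epsilon^+$.

Call the pair *balanced* if $\xi^+\le\epsilon^+$ and $\xi^-\le\epsilon^-$. Equal tolerances are always balanced. Define
$$\alpha_0=\frac{\epsilon^+-\xi^+}{\lambda-1},\quad \beta_1=\frac{\epsilon^--\xi^-}{\lambda-1},\quad \alpha_1=\alpha_0+\epsilon^+,\quad \beta_0=\beta_1+\epsilon^-. \tag{1}$$

**Theorem 1 (Attainable guarantees).** *For any input, any $\lambda>1$ and any balanced pair, the following are equivalent.*

1. *The pair $(\epsilon^+,\epsilon^-)$ is attainable.*
2. *$(\alpha_0,\beta_0)\in R_0$ and $(\alpha_1,\beta_1)\in R_1$.*
3. *There is a score with at most four categories, at most three per group, whose index depends on the category alone. Its two group distributions are within total variation $\epsilon^+$ given $Y^0=0$, and within $\epsilon^-$ given $Y^0=1$.*

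*Unbalanced pairs reduce to balanced ones. If $\xi^+>\epsilon^+$, replace $\epsilon^-$ by $\max\{\tau:(\epsilon^+,1-\tau)\in R_1\}$. If $\xi^->\epsilon^-$, replace $\epsilon^+$ by $\max\{\tau:(1-\tau,\epsilon^-)\in R_0\}$. The new pair is balanced, and it is attainable exactly when the old one is.*

The total variation bound means that the optimal score also protects every group-blind user $f(T,U)$ considered in [11].

**Corollary 1 (Sufficiency versus equalized odds).** *Let $\lambda>1$ be the true base rate odds ratio. For a balanced pair, condition 2 is equivalent to each of the following.*

- *Some score satisfies $Y^0\perp A\mid T$ together with the total variation bounds in condition 3.*
- *Some score is calibrated within groups and has error rate differences at most $\epsilon^+,\epsilon^-$ at every threshold.*

Nothing here depends on the outcome being counterfactual, so the corollary also applies to observed outcomes.

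**Remark 1.** When $\alpha_1,\beta_0\le1$, the proof shows that *every* score attaining the pair supports a test with error rates at most $(\alpha_a,\beta_a)$ in group $a$. Fair decisions thus impose a minimum accuracy on the score.

Within the attainable set, loss can still be minimized by linear programming.

**Proposition 2.** *Let $S$ be finite-valued with every $P_{ay}(S=s)>0$, and let $\lambda$ be the true odds ratio. Let $G$ be the set of index values of $S$ in the two groups. Any score can be replaced by one with index in $G$, without increasing $\delta^+_\lambda$, $\delta^-_\lambda$, or the loss of any Bayesian user with correct beliefs. Hence minimizing a given such user's loss subject to $\delta^\pm_\lambda\le\epsilon^\pm$ is a finite linear program.*

### 5.3 Unknown priors and the cost of cEO

Now let some users ignore base rates (tilt 1) while others have tilt $\Lambda>1$. An exactly cEO score has $\delta_1=0$, so one inequality limits both cEO scores and scores designed for unknown priors.

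**Theorem 2 (Logarithmic barrier).** *Fix $\Lambda>1$.*

*(a) For any input, if some score has $\delta_1+\delta_\Lambda\le\kappa$ with $\kappa>0$, then*
$$\left(4\Lambda^{-\lfloor 1/(4\kappa)\rfloor},\ \tfrac12\right)\in R_0\cap R_1.$$
*If the input's likelihood ratio in some group is at most $e^M$, with $M>1$, then every score satisfies*
$$\delta_1+\delta_\Lambda\ \ge\ \frac{1-1/M}{\lceil (M+\log M)/\log\Lambda\rceil}, \tag{2}$$
*and every binary cEO score has $\delta_\Lambda\ge1/2$.*

*(b) Let $S$ be binary with both error rates equal to $\eta$ in both groups. As $\eta\to0$,*
$$\inf_T\delta_\Lambda(T)\sim(\Lambda-1)\eta,$$
$$\inf_{T\text{ cEO}}\delta_\Lambda(T)\ \sim\ \inf_{T\text{ cEO}}\ \sup_{1\le\lambda\le\Lambda}\delta_\lambda(T)\ \sim\ \frac{\log\Lambda}{\log(1/\eta)},$$
$$\inf_T\ \sup_{1\le\lambda\le\Lambda}\delta_\lambda(T)\ \sim\ \frac{\log\Lambda}{2\log(1/\eta)}.$$

For these inputs, exact cEO is exponentially wasteful when priors are known. When they are unknown, it is within a factor of two of the best possible design, provided the score is finely graded.

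### 5.4 Estimation

We return to the binary input of [11]. Assume its two likelihood ratios in group $a$ satisfy $0<l_a<1<h_a<\infty$, and let $\lambda>1$ be the true odds ratio.

The score in Theorem 1 matches posterior risks exactly across groups, which an estimated score cannot do. To state the consequence, let $P^\lambda$ be the family obtained by varying group 1's base rate while fixing the law of all other variables given $(A,Y^0)$.

**Theorem 3 (Number of categories).**

*(a) Fix any sample size and any procedure that returns a score $\hat T$ with at most $m$ categories per group. For Lebesgue-almost every $\lambda>1$, with $P^\lambda$-probability one,*
$$\delta_\lambda(\hat T)\ge\frac1{2m}.$$

*(b) Suppose $h_0>\lambda l_1$, so the groups' ranges of posterior risk overlap. Then $0<\epsilon^*<1$. Fix an integer $m\ge2/\epsilon^*$. There are $C,r_0>0$, depending on the distribution and on $m$, with the following property. Given $r\in(0,r_0]$, and estimates of $\lambda$ and the distributions $P_{ay}(S=\cdot)$ that are correct within factors $e^{\pm r}$, one can construct a score with at most $3m$ categories per group such that*
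$$\delta_\lambda(\hat T)\le\epsilon^*+Cr.$$

Under assumptions A1–A5 of [11], the proof of their Theorem 3 supplies these estimates with error $O_P(\max\{g(n),n^{-1/2}\})$, where $g(n)$ bounds the product of the nuisance errors. Part (b) then applies, with probability tending to one, for any $r_n\to0$ of larger order.

By part (a), every learned binary predictor, including theirs, has disparity at least $1/4$ for almost every $\lambda$. This holds however accurate the input and however large the sample.

## 6 Results

### 6.1 A Gaussian input

Let $S\mid Y^0=y\sim N(yd,1)$ in both groups. This input already satisfies cEO. For a common tolerance $\epsilon$, put
$$\alpha=\frac{\epsilon-\Phi(\Phi^{-1}(\epsilon)-d)}{\lambda-1}.$$
When $\alpha+\epsilon<1$, Theorem 1 says that $\epsilon$ is attainable exactly when
$$\Phi^{-1}(\alpha)+\Phi^{-1}(\alpha+\epsilon)\ge-d.$$
For $d=1$ (AUC $0.76$) and base rates $1/3$ and $1/2$, this gives $\epsilon^*\approx0.24$. Reporting $S$ itself gives $0.27$. Most of the disparity is therefore beyond the reach of post-processing.

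### 6.2 COMPAS estimates

For binarized COMPAS, Table 1 of [11] gives error rates $(0.43,0.30)$ and $(0.24,0.53)$. With the illustrative base rates of §4, the worst-case disparities are as follows.

| Score | $\delta_\lambda$ |
|---|---|
| Binarized COMPAS | 0.76 |
| Post-processed predictor of [11] | 0.64 |
| Best score derived from binarized COMPAS | 0.42 |

These figures ignore sampling error and are not empirical claims about judges.

## 7 Discussion and conclusion

For group-blind users, the guarantee in [11] can be met with any input. For Bayesian users who see the group, the best guarantee is determined by the input's accuracy, and Theorem 1 gives it exactly. Theorems 2 and 3 show that uncertainty about priors, or about the distribution, calls for graded scores.

The results have limits. We treat two groups. The worst case includes extreme cost ratios, and a designer who knows the user's cutoff may do better [13]. The constructions retain the assumption on $U$ from [11], although the lower bounds hold for any larger class of users. We have not shown that the estimation rate in Theorem 3(b) is minimax.

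## A Proofs of propositions

### Proof of Proposition 1

For fixed $u$, the set $\{v:f(v,u)=1\}$ is empty, all of $[0,\infty]$, or a monotone limit of sets $(c,\infty]$. Its two group probabilities therefore differ by at most the stated supremum.

Given $Y^0$, the variable $U$ is independent of $(T,A)$, so integrating over $u$ gives the upper bound. Conversely, each rule $\mathbf 1\{V>c\}$ is a $\lambda$-user. ∎

### Proof of Proposition 2

The index of any score lies in $[\min G,\max G]$. If its law under $P_{a0}$ is $\nu_a$, then its law under $P_{a1}$ is $\lambda^{-a}v\,\nu_a(dv)$.

Split the $\nu_a$-mass at each $v$ between its neighbors $g\le v\le g'$ in $G$, preserving the mean. This replaces the convex function $c\mapsto\int(v-c)_+d\nu_a$ by its linear interpolant on $G$. The interpolant is at least the original function. It is also at most the input's function, which is linear between grid points.

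By Blackwell's theorem, the new distributions define a score, from which the old score can be generated within each group. So no correct Bayesian's loss increases.

For $c\in[g,g')$, the new index exceeds $c$ with $P_{ay}$-probability $E_{ay}\psi_y(V)$. Here $\psi_y$ is $0$ below $g$ and $1$ above $g'$. Between them,
$$\psi_0(v)=\frac{v-g}{g'-g},\qquad \psi_1(v)=\frac{g'(1-g/v)}{g'-g}.$$
Both functions are nondecreasing and do not depend on $a$. They are mixtures of thresholds, so the disparities do not increase.

Finally, take the kernel entries $K_a(g\mid s)$ as variables. The identities $\lambda^aP_{a1}(T=g)=gP_{a0}(T=g)$, the constraints from Proposition 1, and the user's loss are all linear in these variables. ∎

## B Proofs of theorems

### B.1 Theorem 1 (Attainable guarantees)

The problem has a symmetry. Exchanging both the group labels and the outcome labels replaces $V$ by $\lambda/V$. It preserves $\lambda$ and exchanges the superscripts $+$ and $-$, as well as $\alpha_a$ and $\beta_{1-a}$.

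The lower bound rests on the following lemma, which turns a test for either group into a test for the other.

**Lemma 1.** *Suppose $\delta_\lambda^\pm(T)\le\epsilon^\pm$, and let $R'_a\subseteq R_a$ be the error regions of $T$.*

*(a) If $(\alpha,\beta)\in R'_1$ and $\beta\le1-\epsilon^-$, then $\big((\alpha-\xi^+)/\lambda,\ \beta+\epsilon^-\big)\in R'_0$.*

*(b) If $(\alpha,\beta)\in R'_0$ and $\alpha\le1-\epsilon^+$, then $\big(\alpha+\epsilon^+,\ (\beta-\xi^-)/\lambda\big)\in R'_1$.*

*Proof.* Under $P_{a1}$, the variable $1/L_a$ is almost surely finite. Let $q_a$ be its quantile function. By the Neyman–Pearson lemma, the least false positive rate of a test based on $T$ with true positive rate at least $\tau$ is
$$g_a(\tau)=\int_0^\tau q_a(u)\,du.$$

Take $0<u<1-\epsilon^-$ and set $s=q_1(u+\epsilon^-)/\lambda$. Then $P_{11}(1/V\le s)\ge u+\epsilon^-$. The rule $\mathbf 1\{1/V\le s\}$ is a $\lambda$-user, so $P_{01}(1/L_0\le s)\ge u$. Hence
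$$\lambda q_0(u)\le q_1(u+\epsilon^-).$$
Integrating, and using $g_1(\epsilon^-)\ge\xi^+$, we obtain
$$\lambda g_0(\tau)\le g_1(\tau+\epsilon^-)-\xi^+\qquad(0\le\tau\le1-\epsilon^-).$$
Taking $\tau=1-\beta-\epsilon^-$ proves (a). Part (b) follows by symmetry. ∎

**Condition 1 implies condition 2.** Balance makes all four numbers in (1) nonnegative.

If $\alpha_1>1$, then $(\alpha_1,\beta_1)\ge(1,0)$ and $(\alpha_0,\beta_0)\ge(1-\epsilon^+,\xi^-)$ coordinatewise, so condition 2 holds. The case $\beta_0>1$ is symmetric.

Now assume $\alpha_1,\beta_0\le1$. By (1),
$$\alpha_1-\xi^+=\lambda\alpha_0,\qquad \beta_0-\xi^-=\lambda\beta_1. \tag{3}$$
For $0\le s\le1-\alpha_1$ and $t\ge0$, Lemma 1 therefore gives
$$(\alpha_1+s,\ \beta_1-t)\in R'_1\ \Rightarrow\ (\alpha_0+s/\lambda,\ \beta_0-t)\in R'_0\ \Rightarrow\ (\alpha_1+s/\lambda,\ \beta_1-t/\lambda)\in R'_1.$$
The side conditions hold because $\beta_1\le1-\epsilon^-$ and $\alpha_0+s\le1-\epsilon^+$.

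Start from $(1,0)\in R_1'$, that is, from $s=1-\alpha_1$ and $t=\beta_1$. Each round divides $s$ and $t$ by $\lambda$. The regions are closed, so in the limit $(\alpha_a,\beta_a)\in R'_a\subseteq R_a$.

**Condition 2 implies condition 3.** We specify each category by its pair of probabilities given $Y^0=0$ and $Y^0=1$. Suppose a group's categories are listed in nonincreasing order of likelihood ratio. By Blackwell's theorem, they can be generated from $S$ if the error rates at each cut of the list belong to $R_a$.

*Case I: $(1-\xi^+)(1-\xi^-)\ge\lambda(1-\epsilon^+)(1-\epsilon^-)$.*

Since $\lambda>1$, continuity gives $t\in(0,1]$ with
$$(1-t\xi^+)(1-t\xi^-)=\lambda(1-t\epsilon^+)(1-t\epsilon^-).$$
Give group 1 its own top category, with probabilities $t(\xi^+,\epsilon^-)$. Give group 0 its own bottom category, with probabilities $t(\epsilon^+,\xi^-)$. Put everyone else in one shared category.

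The categories are correctly ordered because $\xi^+\le\epsilon^-$ and $\xi^-\le\epsilon^+$. The cuts lie in $R_a$ by convexity. The displayed equation equates the two indices on the shared category whenever both groups use it. By balance, the total variation distances are $t\epsilon^+$ and $t\epsilon^-$. This case does not use condition 2.

*Case II: the reverse strict inequality holds.*

Expanding with (1) gives
$$\lambda(1-\epsilon^+)(1-\epsilon^-)-(1-\xi^+)(1-\xi^-)=(\lambda-1)\big[(1-\alpha_1)(1-\beta_0)-\lambda\alpha_0\beta_1\big].$$
Thus
$$(1-\alpha_1)(1-\beta_0)>\lambda\alpha_0\beta_1. \tag{4}$$
If both factors on the left were negative, their absolute values would be at most $\alpha_0$ and $\beta_1$, contradicting (4). So both are positive. Use the following probabilities, which sum to one by (1) and (3).

| Category | Group 1 | Group 0 |
|---|---|---|
| 4 | $(\xi^+,\ \epsilon^-)$ | $(0,0)$ |
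| 3 | $(\lambda\alpha_0,\ 1-\beta_0)$ | $(\alpha_0,\ 1-\beta_0)$ |
| 2 | $(1-\alpha_1,\ \beta_1)$ | $(1-\alpha_1,\ \lambda\beta_1)$ |
| 1 | $(0,0)$ | $(\epsilon^+,\ \xi^-)$ |

The indices agree across groups in categories 2 and 3. By (4), category 3 has the larger index.

To compare categories 4 and 3, mix $(\alpha_1,\beta_1)\in R_1$ with $(0,1)$, giving the former weight $\epsilon^-/(1-\beta_1)<1$. This shows that $\xi^+(1-\beta_1)\le\epsilon^-\alpha_1$. Subtracting $\xi^+\epsilon^-$ gives
$$\xi^+(1-\beta_0)\le\epsilon^-\lambda\alpha_0,$$
which is the required order. Categories 2 and 1 are ordered by symmetry.

The nontrivial cuts are $(\xi^+,1-\epsilon^-)$ and $(\alpha_1,\beta_1)$ in group 1, and $(\alpha_0,\beta_0)$ and $(1-\epsilon^+,\xi^-)$ in group 0. All lie in the corresponding regions, so the score exists.

Reading down the table, the differences between groups 1 and 0 are
$$(\xi^+,\ \epsilon^+-\xi^+,\ 0,\ -\epsilon^+)\quad\text{given }Y^0=0,$$
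$$(\epsilon^-,\ 0,\ \xi^--\epsilon^-,\ -\xi^-)\quad\text{given }Y^0=1.$$
The total variation distances are therefore $\epsilon^+$ and $\epsilon^-$.

In both cases the partial sums of the differences, taken from the top, are nonnegative. So when $\epsilon^\pm<1$, the constructed score also satisfies
$$P_{1y}(V>c)\ge P_{0y}(V>c)\quad\text{for all }c,y. \tag{5}$$

**Condition 3 implies condition 1.** Each event $\{V>c\}$ is determined by $T$ alone. Apply Proposition 1.

**Unbalanced pairs.** Suppose $\xi^+>\epsilon^+$, and let $\tilde\epsilon$ be the stated replacement for $\epsilon^-$. Then $\epsilon^+\le\tilde\epsilon<\epsilon^-$. The new pair has $\tilde\xi^+\le\epsilon^+$ and $\xi^-\le\epsilon^+\le\tilde\epsilon$, so it is balanced. If it is attainable, so is the old pair.

Conversely, suppose the old pair is attainable. Lemma 1(b), applied at $(0,1)$, gives $1-\xi^-\ge\lambda(1-\tilde\epsilon)$. Multiplying by $1-\tilde\xi^+\ge1-\epsilon^+$ puts the new pair in Case I, so it is attainable. The other replacement is symmetric. ∎

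**Proof of Corollary 1.** The odds of $Y^0=1$ given $(T,A)$ are $o_0V$. Sufficiency therefore holds exactly when $V$ is almost surely a function of $T$. So condition 3 implies the first statement, which in turn implies condition 1.

Replacing a score by its posterior probability preserves $V$ and makes the score calibrated within groups. The thresholds of a calibrated score are the thresholds of $V$. By Proposition 1, the second statement is thus equivalent to condition 1. ∎

### B.2 Theorem 2 (Logarithmic barrier)

We first collect some facts about binary inputs.

**Lemma 2.** *Let $S$ be binary with $0<l_a<1<h_a<\infty$, and let $\lambda>1$.*

*(a) Distributions $Q_0,Q_1$ can be generated in group $a$ if and only if $l_aQ_0\le Q_1\le h_aQ_0$.*

*(b) A common tolerance $\epsilon$ is attainable if and only if*
$$F(\epsilon):=\min_a\min\{\beta_a+h_a\alpha_a,\ \alpha_a+\beta_a/l_a\}-1\ge0,$$
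*where (1) is evaluated with*
$$\xi^+=\max\{\epsilon/h_1,\ 1-(1-\epsilon)/l_1\},\qquad \xi^-=\max\{l_0\epsilon,\ 1-h_0(1-\epsilon)\}.$$

*(c) If $h_0>\lambda l_1$, then $0<\epsilon^*<1$. For small $r$, changing $(l_0,h_0,l_1,h_1,\lambda)$ by $O(r)$ increases $\epsilon^*$ by at most $O(r)$.*

*Proof.* (a) Markov kernels preserve the two inequalities. Conversely, draw from $(Q_1-l_aQ_0)/(1-l_a)$ at the high input value, and from $(h_aQ_0-Q_1)/(h_a-1)$ at the low one. The high value has probability $(1-l_a)/(h_a-l_a)$ under $P_{a0}$, and $h_a$ times that under $P_{a1}$. Substitution gives $Q_0$ and $Q_1$.

(b) Here
$$R_a=\{(\alpha,\beta)\ge0:\ \beta+h_a\alpha\ge1,\ \alpha+\beta/l_a\ge1\}.$$
Apply Theorem 1.

(c) The functions $\xi^\pm$ are convex in $\epsilon$, so $F$ is concave. It is also continuous, with $F(0)=-1$. At $\epsilon=1-s$ for small $s>0$,
$$\beta_0+h_0\alpha_0-1=\alpha_1+\beta_1/l_1-1=\frac{s\,(h_0/l_1-\lambda)}{\lambda-1}>0.$$
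The other two terms tend to $1/l_0-1>0$ and $h_1-1>0$ as $s\to0$. Hence $F(\epsilon_1)>0$ for some $\epsilon_1<1$, and $\epsilon^*\in(0,\epsilon_1)$ is the first zero of $F$.

Concavity gives $F(\epsilon^*+s)\ge sF(\epsilon_1)$ for $0\le s\le\epsilon_1-\epsilon^*$. The function $F$ is locally Lipschitz in the parameters, uniformly in $\epsilon$. So some $s=O(r)$ offsets the perturbation. ∎

**Proof of Theorem 2(a).** Let $w=\log\Lambda$ and $Z=\log L_A$.

Both $P_{11}(L_1>c)$ and $P_{11}(\Lambda L_1>c)$ can be compared with $P_{01}(L_0>c)$, with errors at most $\delta_1$ and $\delta_\Lambda$. Likewise, both $P_{01}(L_0>c)$ and $P_{01}(L_0>\Lambda c)$ can be compared with $P_{11}(L_1>c)$. Thus, for both groups and every real $t$,
$$P_{a1}(t<Z\le t+w)\le\delta_1+\delta_\Lambda. \tag{6}$$

Any likelihood ratio satisfies $P_{a1}(Z\le t)\le e^t$ and $P_{a0}(Z>t)\le e^{-t}$. For every integer $j\ge0$, we therefore have
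$$P_{a1}(Z>t+jw)\ge1-e^t-j(\delta_1+\delta_\Lambda),\qquad P_{a0}(Z>t+jw)\le e^{-t}\Lambda^{-j}.$$
Taking $t=-\log4$ and $j=\lfloor1/(4\kappa)\rfloor$ proves the first claim.

A bound $e^M$ on the input's likelihood ratio passes to the score. With $t=-\log M$ and $j=\lceil(M+\log M)/w\rceil$, the first probability is zero, which proves (2).

For a binary score, $Z$ has a finite atom of $P_{a1}$-mass at least $1/2$ in that group. If the score satisfies cEO, then $\delta_1=0$, and (6) gives $\delta_\Lambda\ge1/2$.

**Proof of Theorem 2(b).** Here $h_a=1/l_a=(1-\eta)/\eta=:e^M$. For $\epsilon\le1-\eta$, Lemma 2(b) gives
$$\alpha_0=\beta_1=u\epsilon,\qquad u=\frac{1-2\eta}{(1-\eta)(\Lambda-1)},\qquad F(\epsilon)=\epsilon(1+u/\eta)-1.$$
So for small $\eta$, the optimum is $\eta/(\eta+u)\sim(\Lambda-1)\eta$.

The remaining lower bounds follow from (2). For the upper bounds, fix $\gamma\ge1$ and take $M$ large. Draw $B$ uniformly from $[\sqrt M,\ M-\log\gamma]$, independently of everything else. Report $B$ together with a bit whose likelihood ratios in group $a$ are $\gamma^{-a}e^{B}$ and $\gamma^{-a}e^{-B}$. Lemma 2(a) permits this.

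Given $B$, the bit is low under $P_{a1}$, or high under $P_{a0}$, with probability at most $\gamma e^{-\sqrt M}$. Outside that event, $\log(\gamma^AL_A)$ equals $B$ if $Y^0=1$ and $-B$ if $Y^0=0$, in both groups.

Changing the tilt from $\gamma$ to $\lambda$ shifts group 1's log index by $\log(\lambda/\gamma)$. By Proposition 1,
$$\delta_\lambda\le\frac{|\log(\lambda/\gamma)|}{M-\sqrt M-\log\gamma}+2\gamma e^{-\sqrt M}.$$
The choice $\gamma=1$ satisfies cEO and gives the second line of (b). The choice $\gamma=\sqrt\Lambda$ gives the third. ∎

### B.3 Theorem 3 (Number of categories)

**Part (a).** The distributions $P^\lambda$ differ by positive weights that depend only on $(A,Y^0)$. Such weights preserve ignorability and the propensity score. They also make the sample laws mutually absolutely continuous.

For a fixed output kernel, the likelihood ratios are finite, positive and independent of $\lambda$. So only finitely many $\lambda$ produce a *tie*, meaning an index value shared by the two groups.

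Fix a reference value $\lambda_0$. By Fubini's theorem, for almost every $\lambda$, the learned kernel has a tie at $\lambda$ with $P^{\lambda_0}$-probability zero. By absolute continuity, the same holds under $P^\lambda$.

In the absence of ties, $V$ has an atom of mass at least $1/m$ under $P_{11}$ that is not an atom under $P_{01}$. The difference between the two survival functions jumps by at least $1/m$ there. Its absolute value is thus at least $1/(2m)$ on one side of the atom, and Proposition 1 applies.

**Part (b).** We design for a slightly exaggerated tilt, so that estimation error moves the indices in a known direction. We then subdivide the categories to limit the effect of that movement.

*Construction.* Put $\rho=10r$. Let $N\in\{1,\dots,m\}$ be uniform given $Y^0=0$, and have probabilities proportional to $e^{j\rho}$ given $Y^0=1$. Its log likelihood ratios are spaced $\rho$ apart and lie in $[-m\rho,m\rho]$. For small $r$, each of its probabilities is at most $e^{m\rho}/m\le\epsilon^*$.

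Consider the hypothetical binary input and tilt
$$l'_a=\hat l_ae^{m\rho},\qquad h'_a=\hat h_ae^{-m\rho},\qquad \lambda'=\hat\lambda e^{5r}.$$
By Lemma 2(c), their optimal tolerance is $\epsilon'\le\epsilon^*+O(r)<1$. Let $T'$ be the score constructed for them in Theorem 1.

Let $Q_{ay}$ be the product of the conditional laws of $T'$ and $N$. It has at most $3m$ categories per group, and its likelihood ratios lie in $[\hat l_a,\hat h_a]$. Lemma 2(a) gives a kernel that generates $Q_{ay}$ from the estimated input. Define $\hat T$ by applying this kernel to the actual input.

*Nominal behavior.* Let $W$ be the log index computed from $Q$ and $\lambda'$. Conditioning on $N$ and using (5),
$$0\le Q_{1y}(W>t)-Q_{0y}(W>t)\le\epsilon'. \tag{7}$$
Conditioning on $T'$,
$$Q_{0y}(t<W\le t+10r)\le\epsilon^*. \tag{8}$$

*Actual behavior.* Each actual category probability is within a factor $e^{\pm r}$ of its value under $Q$. So for small $r$, event probabilities change by at most $2r$, and so do log likelihood ratios. Also, $\log(\lambda/\lambda')\in[-6r,-4r]$. The true index therefore satisfies
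$$\log V-W\in[-8r,-2r]\ \text{ in group 1},\qquad \log V-W\in[-2r,2r]\ \text{ in group 0}.$$

The upper bound in (7) gives
$$P_{1y}(\log V>t)-P_{0y}(\log V>t)\le Q_{1y}(W>t+2r)-Q_{0y}(W>t+2r)+4r\le\epsilon'+4r.$$
The lower bound in (7), followed by (8), gives
$$P_{0y}(\log V>t)-P_{1y}(\log V>t)\le Q_{0y}(W>t-2r)-Q_{1y}(W>t+8r)+4r\le\epsilon^*+4r.$$
Proposition 1 now yields $\delta_\lambda(\hat T)\le\epsilon^*+Cr$. ∎
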